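# Synthesis from Games with Few Critical Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of simple cycles as a parameter of the games behind quantitative synthesis. Consider an arena with $n$ vertices, $m$ edges and integer weights of maximal absolute value $W$. Call a cycle *$k$-critical* if its weight lies strictly between $-W/k$ and $0$. If at most $k$ cycles are $k$-critical, we solve the energy game exactly with $O(n^3m^2k^3)$ arithmetic operations, without knowing $k$. The size of the weights and the number of other cycles are unrestricted. In particular, energy games and the mean-payoff threshold problem take a number of operations polynomial in $n$ and the number of negative cycles. Under a similar condition on the cycles near the value, we compute exact mean-payoff values. We also solve first-cycle games with $O(nm(c+1))$ operations, where $c$ is the total number of cycles.

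## 1 Introduction

Much of reactive synthesis comes down to solving a game on a graph. Temporal specifications lead to parity games, resource constraints to energy games [7], and measures of quality to mean-payoff games [6]. In all three, the winner is determined by which simple cycles are good for which player.

Finkbeiner and Klein [13] introduced the number of simple cycles as a parameter of synthesis. They bound it in order to obtain readable implementations, suggest that it may be a better parameter than the number of states, and leave it open how to make this precise. In their approach, the cycle bound is one more constraint for a SAT solver. Can a small number of cycles instead make synthesis *easier*? And which cycles have to be few?

To our knowledge, no polynomial-time algorithm is known for any of the three games on arbitrary arenas. Energy and mean-payoff games have pseudo-polynomial algorithms [8,20], whose running time grows with $W$, and a randomized subexponential one [5]. Parity games can be solved in quasi-polynomial time [9]. Closest to our work, Chatterjee, Henzinger, Krinninger and Nanongkai [10] solve energy games in polynomial time if the environment has an optimal strategy whose negative cycles are all far from zero. Their guarantee is lost if the environment needs even one barely negative cycle.

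We show that polynomially many barely negative cycles can be tolerated. Let $h$ be the least $k\ge1$ such that at most $k$ cycles have a weight in $(-W/k,0)$. Our main result, Theorem 3, computes the minimal initial credit and an optimal strategy with
$$O(n^3m^2h^3)$$
operations. Since $h\le W$, the algorithm is always pseudo-polynomial. Since $h\le b+1$, where $b$ is the number of negative cycles, it is strongly polynomial on arenas with polynomially many negative cycles.

The parameter can be far smaller than both bounds. Take any arena whose weights are multiples of $W/n$, and give each vertex a loop of arbitrary weight in $[-W,0)$. There may be exponentially many cycles of either sign, but $h\le n$. Our condition concerns the whole arena, while that of [10] concerns one strategy, so neither result contains the other.

To see the idea, consider a system vertex with a loop of weight $-1$ and an exit of weight $-W$, after which all moves are free. With a look-ahead of fewer than $W$ moves, the loop appears cheaper than the exit. If we forbid the loop, one move of look-ahead gives the right answer. Our algorithm combines these two devices. A short look-ahead exposes the clearly negative cycles, and a pattern-matching automaton forbids the critical ones.

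The difficulty is to find the cycles to forbid. Unless $\mathrm P=\mathrm{NP}$, neither the negative cycles [16] nor the critical cycles (Theorem 2) can be listed in output-polynomial time. We therefore collect them as counterexamples, in the spirit of lazy synthesis [12]. We try to turn the solution of the short game into a positional strategy, one decision at a time. If this gets stuck, we build a strategy of the environment from the failure, and playing it reveals a new critical cycle.

Several ingredients are classical. Games that stop at the first cycle go back to Ehrenfeucht and Mycielski [11] and are studied in general in [2]. Induction on the choices at one vertex comes from proofs of positional determinacy [4,14]. Our refutations are a form of the progress measures in [8], and selecting moves by extremal accumulated weight follows [7]. The sign patterns that weights induce on cycles are studied in [17].

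Throughout, we count the cycles of the arena, whereas [13] counts those of the implementation. We do not obtain a polynomial bound in terms of the latter.

## 2 Preliminaries

An *arena* $G$ consists of a directed graph $(V,E)$ with $n$ vertices and $m$ edges, an initial vertex $v_I$, a partition of $V$ into system and environment vertices, and weights $w\colon E\to\mathbb Z$. Loops are allowed, and every vertex has an outgoing edge. Let $W=\max(1,\max_e|w(e)|)$.

Plays start at $v_I$, and the owner of the current vertex chooses the next edge. A strategy is *positional* if its choice depends only on the current vertex. A *restriction* of $G$ is obtained by deleting edges that leave system vertices, keeping at least one at each vertex.

The weight $w(\rho)$ of a finite walk $\rho$ is the sum of its edge weights, and $|\rho|$ is its number of moves. Cycles are always simple and are identified up to rotation. The *mean* of a cycle $C$ is $w(C)/|C|$. A walk *closes* $C$ if it runs once around $C$ in consecutive moves. It *ends with* $C$ if these are its last moves.

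Repeatedly erasing closed cycles from $\rho$ leaves a simple path $\pi$ with the same endpoints. Hence
$$w(\rho)=w(\pi)+\sum_i w(C_i),\qquad |w(\pi)|\le (n-1)W, \tag{1}$$
where $\pi$ and the cycles $C_i$ consist of edges of $\rho$.

In the *energy game*, a walk *survives* with credit $z\in\mathbb N$ if all its finite prefixes have weight at least $-z$. The minimal credit $\mathrm{cr}(G)$ is the least $z$ with which the system can ensure survival forever, or $\infty$ if there is none.

In the *mean-payoff game*, the system maximizes the limit inferior of the average weight. Both players have optimal positional strategies, and the value $\nu$ at $v_I$ is the mean of a cycle [11]. If $x_N$ is the value of the $N$-move game whose payoff is the total weight, then [20]
$$|x_N-N\nu|\le 2nW. \tag{2}$$

In a *parity game*, the edges carry priorities, and the system wins if the largest priority seen infinitely often is even. A cycle is even or odd according to its largest priority.

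A cycle $C$ is *$k$-critical* if $-W/k<w(C)<0$. We write $h(G)$ for the least integer $k\ge1$ such that at most $k$ cycles are $k$-critical. An *operation* is an arithmetic operation, a comparison or a step of bookkeeping. Optimality of strategies always refers to plays from $v_I$.

## 3 Bounds on the Unfolding

A *first-cycle game* stops when a vertex is repeated. Its game tree is the unfolding used in Tiernan's algorithm [19] and in the witness trees of [13].

This tree can be exponential even in a strongly connected graph with few cycles. Take vertices $a_0,\dots,a_d$. Connect $a_{i-1}$ to $a_i$ by two paths of length two, and add an edge from $a_i$ back to $a_{i-1}$. There are $2d$ cycles, but $2^d$ simple paths from $a_0$ to $a_d$. The size bound for complete unfoldings in [13, Lemma 4] therefore holds only after pruning the branches that close no cycle through the root. A game needs these branches, so we share subtrees instead.

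### 3.1 Upper bounds

Fix a set $B$ of cycles. A *context* is a single vertex or a simple path along a cycle of $B$. Every subpath of a context is a context. For a walk $\rho$, let $\mathrm{ctx}(\rho)$ be its longest suffix that is a context.

**Lemma 1.** *Let $\rho$ be a walk ending in $x$, let $q=\mathrm{ctx}(\rho)$, and let $(x,y)\in E$. Then $\rho y$ ends with a cycle $C\in B$ if and only if $qy$ does, and $\mathrm{ctx}(\rho y)=\mathrm{ctx}(qy)$. A table that gives, for every such pair $(q,y)$, either the cycle $C$ or the next context can be built with $O(nm(|B|+1))$ operations.*

*Proof.* Consider a suffix of $\rho y$ that is a context or runs once around a cycle of $B$. Without its last vertex, it is empty or a context, and hence a suffix of $q$. This proves the first two claims.

At most $1+n|B|$ contexts end in a given vertex, so the table has at most $m(1+n|B|)$ entries. Store the contexts in a trie, and fill the table in order of increasing length. If $qy$ is a context, or is exactly one turn around a cycle of $B$, the entry is immediate. Otherwise, if $q$ is a single vertex, the entry is $y$. In the remaining case, copy the entry for $(q^-,y)$, where $q^-$ is $q$ without its first vertex. ∎

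We allow general payoffs from a totally ordered set. Each cycle $C$ and vertex $y$ on it have a payoff $t(C,y)$, and each edge $e$ has a nondecreasing map $f_e$. A play with edges $e_1,\dots,e_\ell$ that ends with $C$ at $y$ has payoff
$$f_{e_1}\circ\dots\circ f_{e_\ell}\,(t(C,y)).$$
The system maximizes this payoff. Identity maps and Boolean payoffs give the games in which an arbitrary property of the first cycle decides the winner.

**Theorem 1.** *On an arena with $c$ cycles, the value of a first-cycle game can be computed with $O(nm(c+1))$ operations and evaluations of $t$ and the maps $f_e$.*

*Proof.* Johnson's algorithm [15] lists all cycles in time $O((n+m)(c+1))$. Apply Lemma 1 to this set. A simple path stops being simple exactly when a cycle is closed, so the transitions that close no cycle form an acyclic graph on the contexts.

By Lemma 1, the remaining moves of a play and its final cycle depend only on the current context. Evaluate the acyclic graph backwards. An edge $e$ that closes $C$ at $y$ is worth $f_e(t(C,y))$. An edge $e$ to a context of value $X$ is worth $f_e(X)$. Take the maximum at system vertices and the minimum at environment vertices. Since the maps are nondecreasing, this computes the value. ∎

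Theorem 1 also solves discounted games with arbitrary factors $0\le\gamma_e<1$. Put $f_e(X)=w(e)+\gamma_eX$, and let $t(C,y)$ be the discounted weight of repeating $C$ forever from $y$. The payoff of a play is then the discounted weight of the corresponding infinite lasso. Both players have optimal positional strategies in the discounted game [18]. A lasso follows such a strategy whenever its first pass does, so the two games have the same value.

### 3.2 Lower bounds

One would like to count only the cycles that are bad for the system. Two direct ways of doing so fail.

**Theorem 2.** *Unless $\mathrm P=\mathrm{NP}$, there is no algorithm that*

1. *lists the $k$-critical cycles in time polynomial in the input size, $k$ and their number, or*
2. *solves first-cycle games with a polynomial-time decidable winning condition in time polynomial in the input size and the number of cycles on which the system loses.*

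*Proof.* Take a directed graph with $n\ge2$ vertices, including two distinct vertices $s$ and $t$. Add a loop at each vertex, and add the edge $(t,s)$. Give this edge weight $1-2n$ and all others weight $2$.

A cycle is $n$-critical exactly if its weight is $-1$. This happens exactly if it consists of $(t,s)$ and a Hamiltonian path from $s$ to $t$. For the second claim, give all vertices to the environment, and let the system lose on these cycles.

Run the assumed algorithm within its time bound for zero such cycles. Either it exceeds the bound, in which case there is a Hamiltonian path from $s$ to $t$, or its answer tells us whether there is one. ∎

## 4 Finding the Critical Cycles

We now solve energy games without listing their critical cycles. We first analyze a bounded game in which some negative cycles are forbidden. We then show how to turn wins of the environment into positional strategies, and combine the two.

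### 4.1 Bounded Games

Fix a set $B$ of negative cycles, an integer $k\ge1$, and the horizon
$$N=2n^2k.$$
For a restriction $H$ of $G$ and a credit $z\in\mathbb N$, the game $\Gamma(H,z)$ is played in $H$ from $v_I$. The environment wins as soon as the walk closes a cycle of $B$ or has weight less than $-z$. The system wins if $N$ moves are completed without either event. The number $W$ always refers to $G$.

**Lemma 2.** *The least $z$ for which the system wins $\Gamma(H,z)$, or $\infty$ if there is none, can be computed with $O(Nnm(|B|+1))$ operations. For every $z$, this also gives the winner a strategy that depends only on the context and the number of remaining moves.*

*Proof.* Let $X_j(q)$ be the credit needed for $j$ further moves from context $q$, so that $X_0(q)=0$. To compute $X_{j+1}(q)$, assign $\infty$ to each edge that closes a cycle of $B$. To any other edge $e$, leading to context $q'$, assign
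$$\max(0,\;X_j(q')-w(e)).$$
Take the minimum at system vertices and the maximum at environment vertices. The answer is $X_N(v_I)$, and the strategies choose edges that attain these values. ∎

**Lemma 3.** *Let $z\le(n-1)W$, and let $\rho$ be a play of $\Gamma(H,z)$ won by the system. If every cycle formed by edges of $\rho$ is negative, then $\rho$ closes a $k$-critical cycle that is not in $B$.*

*Proof.* Divide $\rho$ into $2nk$ blocks of $n$ moves. Each block repeats a vertex, so it closes a cycle. Erase one such cycle from each block.

All cycles formed by edges of the remaining walk are negative. By (1), this walk has weight at most $(n-1)W$. Since $w(\rho)\ge-(n-1)W$, the erased cycles have total weight at least $-2(n-1)W$. One of them therefore has weight at least
$$-\frac{2(n-1)W}{2nk}>-\frac Wk.$$
It is negative, and it is not in $B$ because the system won. ∎

### 4.2 Refutations

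We order $\mathbb Z^2$ lexicographically and put $\hat w(\rho)=(w(\rho),|\rho|)$. The second component serves to exclude cycles of weight zero.

Let $z\in\mathbb N$ and $g\colon V\to\mathbb Z^2\cup\{-\infty\}$. A vertex $x$ is *active* if $g(x)\ne-\infty$ and the first component of $g(x)$ is at least $-z$. An edge $e=(x,y)$ leaving an active vertex is *admissible* if
$$g(y)\ \ge\ g(x)+\hat w(e). \tag{3}$$
We call $g$ a *$z$-refutation* for $H$ if

1. $g(v_I)\ge(0,0)$,
2. every edge of $H$ leaving an active system vertex is admissible, and
3. every active environment vertex has an admissible outgoing edge.

Let $\tau_g$ be a positional strategy of the environment that chooses admissible edges at active vertices.

**Lemma 4.** *Let $g$ be a $z$-refutation for $H$.*

1. *If a walk from $v_I$ in $H$ follows $\tau_g$ and survives with credit $z$, then every cycle formed by its edges is negative. In particular, $\mathrm{cr}(H)>z$.*
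2. *If $z\ge(n-1)W$, then every cycle reachable in $H$ under $\tau_g$ is negative, and $\mathrm{cr}(H)=\infty$.*

*Proof.* Consider a walk as in the first claim. We show by induction that every prefix $\rho$, ending in $x$, satisfies $\hat w(\rho)\le g(x)$. This holds at the start. If it holds for $\rho$, then $w(\rho)\ge-z$ implies that $x$ is active. The next edge is therefore admissible, and (3) preserves the inequality.

Thus all edges of the walk are admissible. Summing (3) around a cycle $C$ of admissible edges gives $(w(C),|C|)\le(0,0)$, so $w(C)<0$. By (1), the weight of an infinite walk of this kind would tend to $-\infty$. Hence no infinite play following $\tau_g$ survives with credit $z$.

For the second claim, every vertex reachable under $\tau_g$ is reached by a simple path. This path survives with credit $(n-1)W$, so the vertex is active. All reachable edges are therefore admissible, and all reachable cycles are negative. By (1), no credit suffices. ∎

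**Lemma 5.** *If the environment wins $\Gamma(H,z)$, a $z$-refutation for $H$ can be computed with $O(Nnm(|B|+1))$ operations.*

*Proof.* Fix the winning strategy of Lemma 2. A *history* is a prefix of a play that follows it, possibly the whole play. Define
$$g(x)=\max\{\hat w(\rho)\mid \rho\text{ is a history ending in }x\},$$
with $\max\emptyset=-\infty$. The history without moves gives $g(v_I)\ge(0,0)$.

Let $x$ be active, and let $\rho$ attain $g(x)$. Then $w(\rho)\ge-z$. Moreover, $\rho$ does not end with a cycle of $B$: this cycle would be negative, and the prefix before it would be a heavier history ending in $x$. So the environment has not won at $\rho$. Since its strategy is winning, $\rho$ is not a complete play.

If $x$ belongs to the system, every outgoing edge in $H$ extends $\rho$ to a history. If $x$ belongs to the environment, the edge chosen by the strategy does. By the definition of $g$, these edges satisfy (3).

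To compute $g$, proceed forwards through the $N$ moves. For each number of moves and each context, keep the heaviest history that closes no cycle of $B$, and extend it if its weight is at least $-z$. A lighter history with the same length and context has no additional continuations, so nothing is lost. ∎

The next lemma is needed because the system may require memory in $\Gamma(H,z)$. It can win by using different edges at different visits to a vertex, although it loses whenever it commits to some of them.

**Lemma 6.** *Split the edges of $H$ leaving a system vertex $x$ into two nonempty sets, and let $H_1,H_2$ be the corresponding restrictions. From $z$-refutations $g_1$ for $H_1$ and $g_2$ for $H_2$, one can compute a $z$-refutation for $H$ with $O(n)$ operations.*

*Proof.* If $x$ is inactive for some $g_i$, then $g_i$ is already a refutation for $H$. Otherwise, assume $g_1(x)\le g_2(x)$ and define
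$$g_2'=g_2+g_1(x)-g_2(x),\qquad g=\max(g_1,g_2').$$
The shift preserves (3). Its first component is nonpositive, so it creates no new active vertices. Also, $g(v_I)\ge g_1(v_I)\ge(0,0)$.

Let $y$ be active for $g$. It is active for whichever of $g_1,g_2'$ attains the maximum at $y$. Every edge leaving $y$ that is admissible for this function is admissible for $g$. For $y\ne x$, this proves the required condition, since $H$, $H_1$ and $H_2$ have the same edges leaving $y$. At $x$, both functions attain the maximum, so the edges of both sets are admissible. ∎

### 4.3 The Synthesis Algorithm

**Algorithm 1.** Start with $B=\emptyset$. For $k=1,2,\dots$, perform the following round with horizon $N=2n^2k$.

1. Compute the least $z$ for which the system wins $\Gamma(G,z)$. If $z>(n-1)W$, compute an $(n-1)W$-refutation $g$ for $G$, and return $\infty$ and $\tau_g$.

2. Set $H:=G$. While some system vertex has at least two outgoing edges in $H$, split them to obtain $H_1,H_2$.
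   - (a) If the system wins $\Gamma(H_i,z)$ for some $i$, set $H:=H_i$.
   - (b) Otherwise, use Lemmas 5 and 6 to obtain a $z$-refutation $g$ for $H$. Let $\rho$ be the play of $\tau_g$ against the system's winning strategy in $\Gamma(H,z)$. Go to step 4.

3. Now $H$ describes a positional strategy $\sigma$. If no negative cycle is reachable in $H$, return $z$ and $\sigma$. Otherwise, let $\rho$ be the walk of $N$ moves that follows a path with the fewest edges to such a cycle and then repeats the cycle.

4. Add to $B$ a $k$-critical cycle that is closed by $\rho$ and is not yet in $B$.

**Theorem 3.** *For every arena $G$, Algorithm 1 computes $\mathrm{cr}(G)$ with*
$$O\big(n^3m^2\,h(G)^3\big)$$
*operations on integers of $O(\log(nW))$ bits. If $\mathrm{cr}(G)$ is finite, it returns a positional strategy of the system that survives with this credit. Otherwise, it returns a positional strategy of the environment under which every reachable cycle is negative.*

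*Proof.* We first check that step 4 is possible. Throughout steps 2 and 3, we have $z\le(n-1)W$, and the system wins $\Gamma(H,z)$. In step 2(b), the system therefore wins $\rho$, and by Lemma 4 the edges of $\rho$ form only negative cycles. In step 3, the system has no choices left, so it wins every play, including $\rho$. The edges of $\rho$ form just one cycle, which is negative. Lemma 3 applies in both cases.

Next, we check the answers. The answer in step 1 is correct by Lemmas 5 and 4. Suppose that step 3 returns $z$ and $\sigma$, and consider any finite walk from $v_I$ in $H$. Erasing its cycles does not increase its weight and leaves a simple path from $v_I$. This path has fewer than $N$ moves, so it is a prefix of a play won by the system. Its weight is thus at least $-z$, and $\sigma$ survives with credit $z$. If $z>0$, the environment wins $\Gamma(G,z-1)$, and Lemmas 5 and 4 give $\mathrm{cr}(G)>z-1$. Hence $\mathrm{cr}(G)=z$.

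It remains to bound the cost. Let $h=h(G)$. Every completed round $k\ge h$ adds a new $k$-critical cycle, which is also $h$-critical. There are at most $h$ such cycles, so the algorithm returns by round $2h$. Consequently $|B|<2h$ and $N\le4n^2h$.

Each execution of step 2(a) deletes an edge. A round therefore uses Lemmas 2 and 5 only $O(m)$ times, each at a cost of
$$O(Nnm(|B|+1))=O(n^3mh^2).$$
This dominates the Bellman–Ford test in step 3 and the inspection of $\rho$. Multiplying by the number of rounds gives the bound.

All computed weights have absolute value $O(NW)$. No integer lies in $(-1,0)$, so $h\le W$, which gives the bound on their length. ∎

**Corollary 1.**

1. *On an arena with $b$ negative cycles, one can compute $\mathrm{cr}(G)$ and decide whether $\nu\ge0$ with $O(n^3m^2(b+1)^3)$ operations.*
2. *A parity game can be solved in time polynomial in its size and in the smaller of its numbers of even and odd cycles.*

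*Proof.* We have $h(G)\le b+1$. A positional strategy that survives with finite credit allows no reachable negative cycle, so it guarantees $\nu\ge0$. In the other case, the returned strategy guarantees $\nu<0$.

For a parity game with $n\ge2$, renumber the priorities to lie in $\{0,\dots,2m\}$. Give an edge of priority $p$ the weight $(-n)^p$. A cycle has at most $n$ edges, so it is negative exactly if it is odd. The weights have polynomially many bits, and the first claim applies. To count the even cycles instead, exchange the players and increase all priorities by one. Run both versions in parallel. ∎

## 5 Exact Values and Succinct Sets of Cycles

### 5.1 Mean-Payoff Values

By (2), the mean-payoff value is easy to approximate within $W/k$. The exact value can be obtained as soon as few cycles have a mean within that distance.

**Theorem 4.** *Let $k\ge1$ be an integer, and suppose that*

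- *(a) at most $k$ cycles have a mean in $(\nu-W/k,\ \nu]$, or*
- *(b) at most $k$ cycles have a mean $\mu$ with $0<|\mu-\nu|<W/k$.*

*Then $\nu$ and optimal positional strategies for both players can be computed with $O(n^3m^2k^4)$ operations, without knowing $k$.*

*Proof.* Assume first that $k$ is known. For a rational $\lambda$, let $T(\lambda)$ be Algorithm 1 on the weights $w-\lambda$, scaled to integers. It returns either a system strategy whose reachable cycles have mean at least $\lambda$, or an environment strategy whose reachable cycles have mean less than $\lambda$. Let $T'(\lambda)$ be the same procedure with the players exchanged and weights $\lambda-w$.

All thresholds below satisfy $|\lambda|\le2W$, so the shifted weights have absolute value at most $3W$. A $6k$-critical cycle for $T(\lambda)$ thus has shifted weight in $(-W/(2k),0)$. Its original mean lies in
$$\Big(\lambda-\frac W{2k},\ \lambda\Big). \tag{4}$$
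If at most $k$ cycles have a mean in this interval, then $T(\lambda)$ takes $O(n^3m^2k^3)$ operations, and we call it *fast*. The same holds for $T'(\lambda)$ with the interval $(\lambda,\lambda+W/(2k))$.

Apply (2) with $N=16nk$ and put $\lambda_0=(x_N-2nW)/N$. Then $\nu-W/(4k)\le\lambda_0\le\nu$. For every threshold in $[\lambda_0,\nu]$, the interval (4) lies in $(\nu-W/k,\nu)$, so $T$ is fast under either hypothesis. In particular, $T(\lambda_0)$ is fast and returns a system strategy $\sigma$.

Now repeat the following step. Compute the least mean $\lambda$ of a cycle reachable under $\sigma$, using Karp's $O(nm)$ minimum mean cycle algorithm. We have $\lambda_0\le\lambda\le\nu$. Run $T(\lambda+1/n^2)$ and $T'(\lambda)$ in parallel until one of them answers.

Distinct cycle means differ by at least $1/n^2$, so there are two possible outcomes. If we obtain a system strategy that guarantees more than $\lambda$, it replaces $\sigma$. If we obtain an environment strategy that guarantees at most $\lambda$, then $\nu=\lambda$ and both strategies are optimal.

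One of the two calls is always fast. If $\lambda<\nu$, then $\lambda+1/n^2\le\nu$, so $T$ is fast. If $\lambda=\nu$, every cycle mean below $\lambda+1/n^2$ is at most $\nu$, so $T$ is fast under (a). Under (b), $T'$ is fast. The values of $\lambda$ are distinct cycle means in $[\lambda_0,\nu]$, so there are at most $k+1$ steps.

Any answer of this procedure is correct, whatever value of $k$ was used. Both hypotheses remain true when $k$ increases. We can therefore try $k=1,2,4,\dots$, each within its operation bound. ∎

### 5.2 Replacing the List by an Automaton

Critical cycles may be numerous and still have a short description. Let $L_k\subseteq V^*$ be the set of walks from $v_I$ that close a $k$-critical cycle. Let $s_k$ be the number of states of its minimal deterministic automaton.

By Lemma 1, $s_k=O(n^2(b_k+1))$, where $b_k$ is the number of $k$-critical cycles. It can be exponentially smaller. If the critical cycles are the $2^d$ ways around a ring of $d$ binary choices starting at $v_I$, then $s_k=O(n)$.

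We use Angluin's algorithm [3]. To learn a regular language whose minimal automaton has $s$ states, it asks membership queries and proposes at most $s$ automata, each with at most $s$ states. Given a misclassified word for every wrong proposal, it runs in time polynomial in $s$, the alphabet size and the lengths of these words.

**Theorem 5.** *Given $G$ and an integer $k\ge1$, the output of Theorem 3 can be computed with a number of operations polynomial in $n$, $k$ and $s_k$.*

*Proof.* Run Angluin's algorithm for $L_k$, answering membership queries by inspection. For each proposed automaton $A$, we either solve the game or return a misclassified word. If $A$ accepts the walk without moves, we return that walk.

Otherwise, perform steps 1–3 of Algorithm 1 with $N=2n^2k$. Replace the event that a cycle of $B$ is closed by the event that $A$ accepts the walk so far. Pairs of a vertex and a state of $A$ take the place of contexts. Before returning a credit $z>0$ in step 3, also compute a $(z-1)$-refutation for $G$.

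Only Lemma 5 can fail in this setting. Carry out its computation with the histories accepted by $A$ included. The proof goes through unless, for some active vertex, the maximizing history $\rho$ is accepted by $A$. If this happens and $\rho\notin L_k$, then $\rho$ is misclassified. If $\rho\in L_k$, its maximality implies that it does not end with a negative cycle. Some proper prefix therefore belongs to $L_k$. The play continued after this prefix, so $A$ rejects it, and it is misclassified.

If all refutations are obtained and the round returns an answer, the answer is correct as in Theorem 3. If the round reaches step 4, then $\rho\in L_k$ by the proof of Lemma 3. Since the system won $\rho$, the automaton rejects it, so $\rho$ is misclassified.

There are at most $s_k$ proposals. Each takes polynomially many operations, and every returned walk has at most $N$ moves. ∎

## 6 Conclusions

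The number of cycles controls the cost of solving the games used in synthesis. For arbitrary first-cycle games, the cost is linear in the total number of cycles. For energy games, it suffices to count the barely negative ones, even though these cannot be listed efficiently unless $\mathrm P=\mathrm{NP}$. Exact solutions are thus available in polynomial time whenever an interval of relative width $1/\mathrm{poly}(n)$ below zero contains the weights of only polynomially many cycles.

We have not optimized the exponents or evaluated the algorithm experimentally. The results do not give polynomial time on arbitrary arenas, where $h(G)$ can be exponential. It remains open whether they extend to stochastic games, and whether it is enough that one winning strategy has few cycles.
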